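# Double Robustness Beyond Convexity: One Continuous Covariate Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Double robustness (DR) lets an estimating function stay unbiased when one of its two nuisance functions is wrong. Whether it is available depends on the parameterization. For the coefficient of a binary treatment in a partially linear model, suitable parameterizations are known for the identity, log and logit links. Ying (2024) asked how to find one in general, and suggested looking for convex contour sets.

We prove that a DR parameterization exists throughout a large class of conditional moment models, as soon as one covariate is continuous. The class contains partially linear regression with any smooth increasing link, including probit and complementary log-log, and partially linear quantile regression. The first nuisance is the usual nonparametric component, which may range over any compact set of continuous functions. The second is a variation independent reweighting of the joint density of treatment and covariates. The robustness is exact, the bias has product form, and the estimating function can be made efficient at any prescribed law.

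We also show that in the probit and complementary log-log models no variation independent parameterization has convex contour sets, however many nuisance functions it uses. Our contour sets are curved, and we build them by convex integration, the method behind Nash's $C^1$ embedding theorem.

## 1. Introduction

Double robustness is a standard requirement in causal inference and missing data analysis, yet it has been obtained only in problems with special algebraic structure. Consider the model

$$\mathbb E(Y\mid A,L)=G\{\theta A+\omega(L)\},\tag{1}$$

with a binary treatment $A$, covariates $L$ and an unknown function $\omega$. Robins and Rotnitzky (2001) gave DR estimating functions for the identity and log links, with $\omega$ and the propensity score as nuisances. That pair fails for the logit link. There, DR returns when the propensity score is replaced by the law of $A$ given $Y=0$ and $L$ (Chen, 2007; Tchetgen Tchetgen, Robins and Rotnitzky, 2010; Tan, 2019). This repair uses the symmetry of the odds ratio. To our knowledge, none has been found for the probit link, the complementary log-log link or conditional quantiles.

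The general theory also rests on linear structure. Chernozhukov et al. (2022) tie DR to moments that are affine in the first step. Rotnitzky, Smucler and Robins (2021) characterize the parameters with a bilinear bias, and Escanciano and Gazzei (2026) derive DR from an exact linear representation. For nonlinear regressions, Jin and Syrgkanis (2025) show that a squared regression error is unavoidable when the second nuisance is the usual debiasing weight.

Ying (2024) treats the parameterization itself as the object of study and explains the known examples by convexity of its contour sets. That paper closes with the problem of finding a robust parameterization for a given model. It suggests splitting the nuisance into enough pieces to make all contour sets convex. We take up both parts of this problem:

1. In a model such as (1), does a DR parameterization always exist?
2. Can one be reached through convex contour sets, or through nuisances defined conditionally on the covariates?

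The first answer is yes, provided that the covariate distribution has no atoms (Theorem 1). No particular link is needed, and $\omega$ may have any fixed modulus of continuity. The second answer is no (Theorem 2). For the probit link, every solution has non-convex contour sets. If its first nuisance is $\omega$, its second must involve the law of the covariates, and no such solution exists when the covariates take finitely many values.

The existence proof adapts the iteration of Nash (1954), which Gromov (1986) developed into convex integration. The new ingredient is an exchange argument (Lemma 3), which rewrites the bias caused by a rapidly oscillating weight as the bias caused by a uniformly small one.

Section 2 describes the models. Sections 3 and 4 answer the two questions. Section 5 explains the geometry of the construction, and Section 6 discusses its limits. All proofs are in the Appendix.

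## 2. Background and Problem Setup

Let $\mathcal M$ be a model for an observation $X$, and let $(\theta,\gamma_1,\gamma_2):\mathcal M\to\Theta\times\Gamma_1\times\Gamma_2$ be a parameterization. We use the terminology of Ying (2024).

**Definition 1 (Doubly robust estimating function).** A function $\phi(X;\theta,\gamma_1,\gamma_2)$ is a DR estimating function if, for every $p\in\mathcal M$ and all $\gamma_1',\gamma_2'$,

$$\mathbb E_p\,\phi\{X;\theta(p),\gamma_1(p),\gamma_2'\}=\mathbb E_p\,\phi\{X;\theta(p),\gamma_1',\gamma_2(p)\}=0.$$

We also require that $\phi_p=\phi\{X;\theta(p),\gamma_1(p),\gamma_2(p)\}$ have finite variance, and that $\mathbb E_p\,\phi\{X;\theta',\gamma_1(p),\gamma_2(p)\}\ne0$ for $\theta'\neq\theta(p)$ near $\theta(p)$.

**Definition 2 (Variation independence and contour sets).** A parameterization $(\theta,\gamma_1,\dots,\gamma_K)$ is variation independent if it maps $\mathcal M$ onto the product of the ranges of its components. A contour set consists of the laws with given values of $\theta$ and of all but one of the $\gamma_j$.

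We observe $X=(Y,A,L)$, where $A\in\{0,\dots,q\}$ and $L$ lies in a compact set $\mathcal L\subset\mathbb R^d$. Fix a **nonatomic** probability measure $\nu$ with support $\mathcal L$. One continuous coordinate is enough for this. Write

$$\langle F\rangle=\sum_{a=0}^q\int F(a,l)\,d\nu(l).$$

Let $\Gamma_2$ be the set of measurable functions of $(a,l)$ that are bounded, bounded away from zero, and have $\langle\cdot\rangle=1$. The *design density* $\pi$ of $(A,L)$ is an arbitrary element of $\Gamma_2$.

Let $\Theta$ be a nondegenerate compact interval and $\Gamma_1$ a compact subset of $C(\mathcal L;\mathbb R^r)$. A Hölder ball of any positive exponent is an example. Give $\mathcal V=\Theta\times\Gamma_1$ the uniform metric. We view $v=(\theta,\gamma_1)$ as the function $v(l)=(\theta,\gamma_1(l))$, with coordinates $v_0,\dots,v_r$. For a known real residual $\rho$, the model imposes

$$\mathbb E[\rho\{X;\theta,\gamma_1(L)\}\mid A,L]=0.\tag{2}$$

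Fix an open convex set $O\subset\mathbb R^{1+r}$ containing all the values $v(l)$. Each law $p$ carries an index $u=u(p)$ in a compact metric space $\mathcal U$, which determines the mean of the residual:

$$\mathbb E_p\{\rho(X;x)\mid A=a,L=l\}=m_a(l,u,x),\qquad x\in O.$$

The index also determines $\bar u=(\theta(p),\gamma_1(p))$, through a Lipschitz map from $\mathcal U$ onto $\mathcal V$. Thus (2) reads $m_a(l,u,\bar u(l))=0$. Every pair $(u,\pi)\in\mathcal U\times\Gamma_2$ occurs in $\mathcal M$. For each $p$, the conditional second moment of $\rho\{X;v(L)\}$ given $(A,L)$ is bounded, uniformly in $v$.

Call a function $F(l,u,x)$ *regular* if it and its $x$-derivatives of every order are jointly continuous, and are Lipschitz in $u$ uniformly over $l$ and over compact sets of $x$.

**Assumption 1.** The $m_a$ are regular, and there are regular functions $B_{ja}$ with

$$\bar u_j(l)-x_j=\sum_{a=0}^q B_{ja}(l,u,x)\,m_a(l,u,x),\qquad j=0,\dots,r.\tag{3}$$

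Each $b_a:=B_{0a}$ is either everywhere positive or everywhere negative.

This says that the moment restrictions identify $(\theta,\gamma_1(l))$ smoothly at each $l$, and that every treatment arm contributes to identifying $\theta$. We write $\bar b_a(l,u)=b_a(l,u,\bar u(l))$.

### 2.1 Examples

**Example 1 (Partially linear model with any link).** In (1), let $G$ be smooth with $G'>0$. Take $\gamma_1=\omega$, $\mathcal U=\mathcal V$ and $\rho=Y-G(x_0A+x_1)$. Then

$$m_a=d_a\,\{(\theta-x_0)a+\omega(l)-x_1\},$$

where $d_a>0$ is the average of $G'$ between the two indices. Assumption 1 holds because

$$\theta-x_0=m_1/d_1-m_0/d_0,\qquad \omega(l)-x_1=m_0/d_0.$$

**Example 2 (Partially linear quantile regression).** Let $Y=\theta A+\omega(L)+\epsilon$, where $A$ is binary and the conditional $\tau$-quantile of $\epsilon$ is zero. The unknown density of $\epsilon$ given $(A,L)$ is positive and smooth in $\epsilon$, with jointly continuous derivatives. It ranges over a family that is compact for locally uniform convergence of these derivatives. Let $u$ consist of $\theta$, $\omega$ and this density, and take $\rho=\tau-1\{Y\le x_0A+x_1\}$. The formulas of Example 1 hold, with $d_a$ now an average of the density.

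**Example 3 (Several nuisance components).** Let $q=r$ and

$$J=-\int_0^1\partial_xm\{l,u,\bar u(l)+t(x-\bar u(l))\}\,dt.$$

If $J$ is invertible and the entries in the first row of $J^{-1}$ keep strict signs, Assumption 1 holds with $B=J^{-1}$. An instance is difference-in-differences on any link scale, with covariate-dependent baseline, group and period effects. Here $A$ labels the four cells and $b_a=\pm1/d_a$.

### 2.2 Problem formulation

We keep $\theta$ and $\gamma_1$ as they appear in (2). The first question asks for a variation independent $\gamma_2$ that admits a DR estimating function. The second asks which familiar properties such a parameterization can have.

## 3. Answering Question One: One Continuous Covariate Is Enough

### 3.1 An existence theorem

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\kappa\in(0,1)$ and $u_0\in\mathcal U$. There are continuous functions $W_a(l;u)>0$ and $C_a(l;v)$, the latter with the sign of $b_a$, which are $\kappa$-Hölder in $u$ and $v$ uniformly in $l$ and have the following properties. For a law $p$ with index $u$ and design density $\pi$, put*

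$$c(p)=\Big\langle\frac{\pi}{W(u)}\Big\rangle,\qquad \gamma_2(p)=\frac{\pi}{c(p)\,W(u)},$$

*and define*

$$\phi(X;\theta,\gamma_1,\gamma_2)=\frac{C_A(L;\theta,\gamma_1)}{\gamma_2(A,L)}\,\rho\{X;\theta,\gamma_1(L)\}.$$

*(i) The parameterization $(\theta,\gamma_1,\gamma_2)$ maps $\mathcal M$ onto $\Theta\times\Gamma_1\times\Gamma_2$.*

*(ii) The function $\phi$ is a DR estimating function. Moreover, for all $p\in\mathcal M$, $v=(\theta',\gamma_1')\in\mathcal V$ and $\gamma_2'\in\Gamma_2$,*

$$\frac{\mathbb E_p\,\phi(X;\theta',\gamma_1',\gamma_2')}{c(p)}=\theta(p)-\theta'+\Big\langle\Big(\frac{\gamma_2(p)}{\gamma_2'}-1\Big)\,C(v)\,W(u)\,m(u,v)\Big\rangle,\tag{4}$$

*where $m(u,v)$ denotes $m_a(l,u,v(l))$.*

*(iii) There are functions $\lambda_u>0$ on $\mathcal L$, with $\lambda_{u_0}\equiv1$, such that*

$$\frac{\phi_p}{c(p)}=\lambda_u(L)\,\frac{\bar b_A(L,u)}{\pi(A,L)}\,\rho\{X;\bar u(L)\}.\tag{5}$$

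When $\gamma_2$ is correct, the expected estimating equation is exactly linear in $\theta'$, with the right root, whatever $\gamma_1'$ is. When both nuisances are wrong, the last term of (4) is at most a constant times

$$\|\gamma_2(p)/\gamma_2'-1\|_2\;\|\bar u-v\|_2,\tag{6}$$

where the norms are taken with respect to $\nu$. There is no squared regression error, although $m$ is nonlinear.

Part (iii) shows that $\phi_p$ is an ordinary orthogonal score, and it also gives efficiency at a prescribed law. Suppose $q=r$, as in all three examples, and suppose the conditional variance of $\rho$ is bounded away from zero. For a weight $\lambda$ with $\int\lambda\,d\nu=1$, the variance of (5) is $\int\lambda^2s\,d\nu$, where

$$s(l)=\sum_a\bar b_a^2\,\operatorname{Var}(\rho\mid a,l)/\pi(a,l).$$

It is minimized by $\lambda\propto1/s$, and the minimum $(\int s^{-1}d\nu)^{-1}$ is the bound of Chamberlain (1992) for the restriction (2). Replacing $\nu$ by $\lambda\nu$ does not change the model. Applying Theorem 1 with this reference measure, and with $u_0$ the index of the prescribed law, makes $\phi$ efficient there.

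### 3.2 From estimating functions to estimators

Let $(\tilde\theta,\hat\gamma_1,\hat\gamma_2)\in\Theta\times\Gamma_1\times\Gamma_2$ be computed from a separate sample, with $\hat\gamma_2$ above a fixed positive constant. Let $\Psi_n(t)$ be the average of $\phi(X_i;t,\hat\gamma_1,\hat\gamma_2)$ over $n$ i.i.d. observations. Writing $\Theta=[t_0,t_1]$, set

$$\hat c=\max\Big\{\frac1{\sup W},\ \frac{\Psi_n(t_0)-\Psi_n(t_1)}{t_1-t_0}\Big\},\qquad \hat\theta=\tilde\theta+\frac{\Psi_n(\tilde\theta)}{\hat c}.$$

**Corollary 1.** *Put $\varepsilon_1=|\tilde\theta-\theta|+\|\hat\gamma_1-\gamma_1\|_2$ and $\varepsilon_2=\|\hat\gamma_2-\gamma_2\|_2$. Then*

$$\hat\theta-\theta=O_P(n^{-1/2}+\varepsilon_1\varepsilon_2).$$

*Suppose also that $v\mapsto\rho\{X;v(L)\}$ is continuous into $L^2(p)$, that $\varepsilon_1,\varepsilon_2=o_P(1)$, and that $\varepsilon_1\varepsilon_2=o_P(n^{-1/2})$. Then $\hat\theta$ is asymptotically linear with influence function $\phi_p/c(p)$.*

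The definition of $\gamma_2$ involves $u$, so it may seem that fitting $\gamma_2$ requires a correct outcome model. The next result removes this difficulty.

**Corollary 2.** *Let $\chi(a,l)$ be a bounded vector of functions, with first entry $1$ and $\langle\chi\chi^\top\rangle$ invertible. Let $\eta\in(0,1)$. If $W$ and $C$ are only required to be measurable in $l$, and $C$ may vanish, they can be chosen so that (i), (ii) and Corollary 1 hold and*

$$\mathbb E_p\Big\{\frac{\chi(A,L)}{c(p)\,\gamma_2(p)(A,L)}\Big\}=\langle\chi\rangle\qquad\text{for every }p\in\mathcal M.\tag{7}$$

*Formula (5) then holds with $\lambda_{u_0}=1_{\mathcal L\setminus Q}/(1-\eta)$, for a set $Q$ with $\nu(Q)=\eta$.*

These are calibration equations of the kind used for propensity scores (Tan, 2020). Under the working model $c\gamma_2=\exp(\beta^\top\chi)$, equation (7) says that the true $\beta$ minimizes the strictly convex function

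$$\beta\mapsto\mathbb E_p\exp(-\beta^\top\chi)+\beta^\top\langle\chi\rangle.$$

So $\beta$ is estimable at the root-$n$ rate from $(A,L)$ alone. By Corollary 1, $\hat\theta$ is root-$n$ consistent if either this model holds or $(\theta,\gamma_1)$ is estimated at the root-$n$ rate from a correct outcome model. With the efficient reference measure, the variance at the prescribed law exceeds the bound only by the factor $1/(1-\eta)$.

Effect modification and vector parameters are also covered.

**Corollary 3.** *Let $\Theta\subset\mathbb R^k$ be compact, and replace $v_0(l)=\theta$ by $v_0(l)=\theta^\top V(l)$. Here $V$ is known and continuous, with linearly independent components. Under Assumption 1, parts (i) and (ii) hold with $W$ and an $\mathbb R^k$-valued $C$ that are measurable in $l$.*

## 4. Answering Question Two: Convexity Must Be Given Up

Consider Example 1 with binary $Y$. Suppose that $\Gamma_1$ contains the constant functions with values in a nondegenerate compact interval $I$. For a fixed $\theta$, the risk under treatment is obtained from the baseline risk $y$ by the map

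$$h(y)=G\{\theta+G^{-1}(y)\}.$$

For the identity, log and logit links, $h$ is fractional-linear.

**Theorem 2.** *Suppose that, for some $\theta\in\Theta$, the map $h$ is fractional-linear on no interval.*

*(a) The function $\omega$ is the same for all laws in any convex subset of $\{p:\theta(p)=\theta\}$. Consequently, for every $K$, no variation independent parameterization $(\theta,\gamma_1,\dots,\gamma_K)$ has all its contour sets convex.*

*(b) Let $(\theta,\omega,\gamma_2)$ be variation independent, with $\gamma_2$ determined by the law of $(Y,A)$ given $L$. Then there is no DR estimating function with $\phi_p\ne0$ for all $p$.*

*(c) Suppose instead that $\mathcal L$ is finite and $\Gamma_1=I^{\mathcal L}$. Then the conclusion of (b) holds for every variation independent $(\theta,\omega,\gamma_2)$.*

The hypothesis holds for the probit and complementary log-log links at every $\theta\neq0$. In both cases $h$ is an analytic increasing bijection of $(0,1)$. If it were fractional-linear on an interval, it would be so throughout, and it would have finite nonzero slopes at $0$ and $1$. For the probit link, $\Phi(\theta+x)/\Phi(x)$ tends to $0$ or $\infty$ as $x\to-\infty$. For the complementary log-log link, $1-h(y)=(1-y)^{\exp\theta}$.

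In these models, adding nuisance functions never produces convexity, while Theorem 1 achieves DR with two. Parts (b) and (c) show that two features of Theorem 1 cannot be dropped: $\gamma_2$ involves the covariate law, and the covariate space is infinite.

## 5. Geometric Understanding by Convex Integration

Fixing $u$ and varying the design density traces a convex subset of $\mathcal M$. A contour set on which $\gamma_2$ is fixed must cross each of these subsets that has the given $\theta$. It therefore assigns a design density to each $u$, and $W$ is this assignment. The following identity is what the assignment has to satisfy.

**Proposition 1.** *Suppose Assumption 1 holds, with $v_0=\theta$ or $v_0=\theta^\top V$. Let $\nu$ be any nonatomic probability measure on $\mathcal L$. On its support there are $W$ and $C$, with the signs and regularity stated in Theorem 1, such that*

$$\langle C(v)\,W(u)\,m(u,v)\rangle=\int(\bar u_0-v_0)\,d\nu\qquad\text{for all }u\in\mathcal U,\ v\in\mathcal V.\tag{8}$$

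*Moreover $C_a(l;\bar u)\,W_a(l;u)=\lambda_u(l)\,\bar b_a(l,u)$, with $\lambda_u>0$ and $\lambda_{u_0}\equiv1$.*

Identity (8) would be immediate from (3) if the product $C_aW_a$ could be taken to be $b_a(l,u,v(l))$. But $b_a$ couples the truth $u$ with the working value $v$, whereas the design may depend only on $u$ and the estimating function only on $v$. We must therefore solve a linear equation under the pointwise constraint that each weight factorizes. Convex integration is designed for problems of this form; compare De Lellis and Székelyhidi (2009).

The proof has three steps.

1. A weight close to $1$ is nearly an average of factorized weights close to $1$. A continuous covariate lets us realize this average by cycling through them rapidly.
2. The oscillation leaves a bias that is a sum of products of two differences between $\bar u$ and $v$. One difference is integrated against the oscillation, so it is uniformly small by compactness. Regarding that factor as a new weight on the other, we get an error of the original form with a much smaller coefficient.
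3. We correct the new error by a faster and smaller oscillation, and repeat. The amplitudes are summable, and the limit solves (8) exactly.

## 6. Discussion and Future Directions

For the models considered here, nonlinearity does not prevent double robustness. The special role of the identity, log and logit links comes from additional requirements on the nuisances, such as convex contour sets or a definition conditional on the covariates. An impossibility theorem for these models has to state a requirement of this kind.

Theorem 1 is an existence result. The weights are limits of an iteration, they depend on the class $\mathcal U$, and they may be very rough in $l$. A correct model for $\gamma_2$ is a different assumption from a correct propensity model. We do not claim that it is more plausible, or that $\gamma_2$ is easier to estimate. For the same reason, (6) does not conflict with the lower bounds of Jin and Syrgkanis (2025), which measure the error of a different nuisance.

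Two questions remain. The first is how smooth in $l$ the weights can be, given the smoothness of $\Gamma_1$. The second is whether the theorem extends to averages of an unrestricted effect function $v_0$. Our proof uses the finite dimension of the space of effect functions once, in the first case of Lemma 3.

## Appendix: Proofs

### Proof of Proposition 1

Restrict $l$ to the support of $\nu$, which we again call $\mathcal L$. Rescale the metric of $\mathcal U$ so that $u\mapsto\bar u$ is $1$-Lipschitz.

**Function algebras.** For a function on $\mathcal U$ or $\mathcal V$, let $\|\cdot\|$ be the sum of its supremum norm and its $\kappa$-Hölder seminorm. This norm is submultiplicative. The seminorm of $f$ is at most $(2\sup|f|)^{1-\kappa}\operatorname{Lip}(f)^\kappa$. Hence a uniformly convergent sequence with bounded Lipschitz constants converges in $\|\cdot\|$.

Let $\mathcal F$ be the algebra of $\kappa$-Hölder functions on $\mathcal U$. Let $\mathcal G$ be the $\|\cdot\|$-closure of the polynomials in the functionals $v\mapsto\int\psi v_j\,d\nu$, for $\psi\in C(\mathcal L)$ and $0\le j\le r$. Let $\mathcal K$ consist of the kernels

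$$k(u,v)=\sum_{i=1}^\infty f_i(u)g_i(v),\qquad f_i\in\mathcal F,\ g_i\in\mathcal G,\ \sum_i\|f_i\|\|g_i\|<\infty,$$

normed by the infimum of the last sum. It is a commutative Banach algebra of tensor type (compare Varopoulos, 1967), and its norm dominates the supremum norm.

Put $\bar k(u)=k(u,\bar u)$. The map $k\mapsto\bar k$ is a homomorphism into $\mathcal F$ of norm one, and its kernel $\mathcal J$ is a closed ideal.

**Lemma 1.** *If $F$ is regular, the kernel $F(l,u,v(l))$ belongs to $\mathcal K$ and depends continuously on $l$.*

*Proof.* Take continuous probability densities $\psi$ concentrating at $l$. The functionals $\int\psi v_j\,d\nu$ are uniformly Lipschitz, and by equicontinuity they converge to $v_j(l)$ uniformly on $\mathcal V$. So $v\mapsto v_j(l)$ belongs to $\mathcal G$. By the same argument it is continuous in $l$. The functions $\cos\{\zeta^\top v(l)\}$ and $\sin\{\zeta^\top v(l)\}$ share these properties, and have norm $O(1+|\zeta|)$.

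Multiply $F$ by a smooth cutoff in $x$ that has compact support in $O$ and equals one at all values $v(l)$. Expand the product in a Fourier series on a large cube. The coefficients are continuous maps from $\mathcal L$ to $\mathcal F$. By integration by parts, their norms decay faster than any power of the frequency, uniformly in $l$. After substituting $x=v(l)$, the series therefore converges in $\mathcal K$, uniformly in $l$. ∎

Let $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 2.** *There is a continuous $\ell:\mathcal L\to[0,1]$ with the following property. If $F$ is a continuous map from $\mathcal L\times\mathbb T$ to a Banach space and $\int_0^1F(l,t)\,dt=0$ for all $l$, then $\int F\{l,n\ell(l)\}\,d\nu(l)\to0$.*

*Proof.* Let $L,L'$ be independent with law $\nu$. They differ almost surely, so Fubini's theorem gives a direction $\zeta$ with $P(\zeta^\top L=\zeta^\top L')=0$. The distribution function of $\zeta^\top L$ is then continuous. Let $\ell(l)$ be its value at $\zeta^\top l$, so that $\ell(L)$ is uniform.

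For $\psi\in C(\mathcal L)$, the image of $\psi\nu$ under $\ell$ is absolutely continuous. The Riemann–Lebesgue lemma proves the claim when $F$ is a fixed vector times $\psi(l)\cos2\pi jt$ or $\psi(l)\sin 2\pi jt$, with $j\ge1$. By Fejér's theorem and partitions of unity, sums of these approximate any admissible $F$ uniformly. ∎

**The bias operator.** With componentwise multiplication and the maximum norm, let

$$\mathcal P=\{N\in\mathcal K^{q+1}:\bar N_0=\dots=\bar N_q\}.$$

Write $\bar N$ for the common value and $N^\circ=\bar N(u_0)$. Let $\mathcal P_0$ be the ideal on which $N^\circ=0$. It contains $\mathcal J^{q+1}$. Put $\mathcal X=C(\mathcal L;\mathcal P)$ and $\mathcal X_0=C(\mathcal L;\mathcal P_0)$, with the supremum norm. We write $\mathbf 1$ for the unit of $\mathcal P$ and $\mathbf 1_a$ for the $a$th coordinate vector.

From now on, regular functions are evaluated at $x=v(l)$. Set $\Delta_j=\bar u_j(l)-v_j(l)$ and $\delta_a=b_am_a$. Lemma 1 gives $\delta_a\in C(\mathcal L;\mathcal J)$, and (3) becomes

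$$\Delta_0=\sum_a\delta_a,\qquad \Delta_j=\sum_a\frac{B_{ja}}{b_a}\,\delta_a.\tag{9}$$

Define a bounded linear map $T:\mathcal X\to\mathcal K$ and a seminorm on $\mathcal X_0$ by

$$TN=\sum_a\int N_a\delta_a\,d\nu,\qquad |N|_T=\inf\{\|N'\|:N'\in\mathcal X_0,\ TN'=TN\}.$$

Then $T\mathbf 1=\int\Delta_0\,d\nu$. Also $|N|_T\le\|N\|$ and $\|TN\|\le\|T\|\,|N|_T$.

**Lemma 3 (Exchange).** *Let $F:\mathcal L\times\mathbb T\to\mathcal P_0$ be continuous with mean zero in $t$, and put $F_n(l)=F\{l,n\ell(l)\}$. Then $|F_n|_T\to0$.*

*Proof.* We first show that $\mathcal P_0$ is the closed span of elements of two kinds:

- $f\mathbf 1$, with $f\in\mathcal F$ and $f(u_0)=0$;
- $k\Lambda\mathbf 1_a$, with $k\in\mathcal K$ and $\Lambda=\int\psi\Delta_j\,d\nu$ for some $\psi\in C(\mathcal L)$ and some $j$.

Any $N\in\mathcal P_0$ equals $\bar N\mathbf 1+\sum_a(N_a-\bar N)\mathbf 1_a$. If $N_a=\sum_if_ig_i$, then

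$$N_a-\bar N=\sum_if_i(u)\{g_i(v)-g_i(\bar u)\}.$$

Truncate this sum and approximate each $g_i$ by a polynomial in the generating functionals. For such a polynomial $g$, the difference $g(v)-g(\bar u)$ is a finite sum of terms $k\Lambda$. This proves the assertion.

By a partition of unity on $\mathcal L\times\mathbb T$, followed by subtraction of the means in $t$, the map $F$ is a uniform limit of finite sums of terms $\xi(l,t)y$. Here $\xi$ is real, continuous and of mean zero in $t$, and $y$ is of one of the two kinds. Since $|F_n|_T\le\sup\|F\|$, it suffices to treat one such term. Put $\xi_n(l)=\xi\{l,n\ell(l)\}$.

*Case $y=f\mathbf 1$.* The functions $\Delta_0$ lie in a fixed finite-dimensional subspace of $C(\mathcal L)$. Let $\Pi$ be the $L^2(\nu)$ projection onto it. By (9),

$$TF_n=f\int\xi_n\Delta_0\,d\nu=T\{(\Pi\xi_n)f\mathbf 1\}.$$

The argument on the right lies in $\mathcal X_0$, and Lemma 2 shows that $\Pi\xi_n\to0$ uniformly.

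*Case $y=k\Lambda\mathbf 1_a$.* Now $TF_n=k\Lambda\beta_n$, where $\beta_n=\int\xi_n\delta_a\,d\nu$. This kernel belongs to $\mathcal J$, and $\|\beta_n\|\to0$ by Lemma 2. Expanding $\Lambda$ by (9) gives $TF_n=TN^{(n)}$, where

$$N^{(n)}_{a'}(l)=k\,\beta_n\,\psi(l)\,B_{ja'}/b_{a'},\qquad a'=0,\dots,q.$$

Each component lies in $\mathcal J$ because $\beta_n$ does. So $N^{(n)}\in\mathcal X_0$ and $\|N^{(n)}\|\to0$. ∎

**One oscillation.** Call $R\in\mathbf 1+\mathcal X_0$ *factorized with amplitude $\alpha$* if

$$R_a=\exp(w_a+z_a),\qquad w_a\in C(\mathcal L;\mathcal F),\quad z_a\in C(\mathcal L;\mathcal G),$$

with $\|w_a(l)\|+\|z_a(l)\|\le\alpha$ for all $a$ and $l$. Then $\|R^{\pm1}\|\le e^\alpha$. A product of factorized elements is factorized, and the amplitudes add. Put

$$\epsilon_0=\frac1{8(2q+1)},\qquad K_0=8\sqrt{4q+2}.$$

**Lemma 4.** *Let $F\in\mathcal X$ and $E\in\mathcal X_0$, with $\|E\|\le\epsilon$ and $0<\epsilon\le\epsilon_0$. For every $\eta>0$ there is a factorized $R$ with amplitude $K_0\sqrt\epsilon$ such that*

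$$|RF-(\mathbf 1+E)F|_T<\eta.$$

*Proof.* For $k\in\mathcal K$, let $\iota_a(k)\in\mathcal P$ have $k$ in position $a$ and $\bar k$ elsewhere. Define the symmetric set

$$\mathcal E=\{\iota_a(fg):0\le a\le q,\ f\in\mathcal F,\ g\in\mathcal G,\ \|f\|\le1,\ \|g\|\le1\}.$$

Put $\sigma=(2q+1)\epsilon\le1/8$. The identity $E=\sum_a\iota_a(E_a)-q\,\iota_0(\bar E)$ shows that $E(l)/\sigma$ lies in the closed convex hull of $\mathcal E$. Using a partition of unity on $\mathcal L$, we can therefore approximate $E$ uniformly, as closely as we wish, by a finite sum

$$E'(l)=\sigma\sum_i\alpha_i(l)\,\iota_{a_i}(f_ig_i).$$

Here $\|f_i\|,\|g_i\|\le1$, and the $\alpha_i$ are continuous and sum to one. After a small perturbation they are also strictly positive.

For each $l$, cut $[0,1]$ into consecutive intervals of lengths $\alpha_i(l)$. At the point $t$ with relative position $s\in[0,1]$ in the $i$th interval, set

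$$S(l,t)=\iota_{a_i}\{(1+\tau f_i)(1+\tau g_i)\},\qquad \tau=\sqrt{2\sigma}\,\sin2\pi s.$$

Since $S=\mathbf 1$ at every endpoint, $S$ is continuous on $\mathcal L\times\mathbb T$. On each interval $\tau$ has mean $0$ and $\tau^2$ has mean $\sigma$. Hence

$$\int_0^1S(l,t)\,dt=\mathbf 1+E'(l).$$

Each component of $S$ is the product of $1+\tau f_i$ and either $1+\tau g_i$ or $1+\tau\bar g_i$. As $|\tau|\le1/2$, each factor has a logarithm in $\mathcal F$ or $\mathcal G$, of norm at most $2|\tau|$. These logarithms are continuous in $(l,t)$.

We now normalize at $u_0$. The scalar $S^\circ(l,t)$ is positive, and $|\log S^\circ|\le4|\tau|$. Define

$$t'=\frac{\int_0^tS^\circ(l,s)\,ds}{\int_0^1S^\circ(l,s)\,ds},\qquad S^*(l,t')=\frac{S(l,t)}{S^\circ(l,t)}.$$

The map $(l,t)\mapsto(l,t')$ is a homeomorphism of $\mathcal L\times\mathbb T$. So $S^*$ is continuous, $(S^*)^\circ=1$, and its mean is

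$$H(l):=\int_0^1S^*(l,t')\,dt'=\frac{\mathbf 1+E'(l)}{1+E'(l)^\circ}.$$

Since $E^\circ=0$, we may choose $E'$ so that $\|F\|\,\|H-\mathbf 1-E\|<\eta/2$.

Let $R(l)=S^*\{l,n\ell(l)\}$. It is factorized with amplitude $8\sqrt{2\sigma}=K_0\sqrt\epsilon$. The map $F(S^*-H)$ takes values in $\mathcal P_0$ and has mean zero in its periodic variable. Lemma 3 gives $|F(R-H)|_T<\eta/2$ for large $n$. ∎

**The iteration.** Put $D_a=\bar b_a/b_a$. Lemma 1, applied to $\log|b_a|$, shows that $\log D\in\mathcal X_0$. We construct a factorized $P$ with $T(PD)=T\mathbf 1$.

Choose an integer $M$ so large that $U=\exp(-M^{-1}\log D)$ satisfies $\|U-\mathbf 1\|\le\epsilon_0$. Set

$$\alpha_*=MK_0\sqrt{\epsilon_0},\qquad K_1=\|D^{-1}\|\,e^{\alpha_*+1}.$$

Then choose $\epsilon_n\in(0,\epsilon_0]$, for $n\ge1$, with $K_0\sum_{n\ge1}\sqrt{\epsilon_n}\le1$.

For $i=1,\dots,M$ in turn, let $R^{(i)}$ be given by Lemma 4 with

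$$E=U-\mathbf 1,\qquad F=R^{(1)}\cdots R^{(i-1)}DU^{M-i},\qquad\epsilon=\epsilon_0,\qquad\eta=\frac{\epsilon_1}{MK_1}.$$

The $M$ differences telescope, and $DU^M=\mathbf 1$. Hence $P^{(0)}=R^{(1)}\cdots R^{(M)}$ has amplitude $\alpha_*$ and satisfies $|P^{(0)}D-\mathbf 1|_T<\epsilon_1/K_1$. The choice of constants is not circular, because the amplitude in Lemma 4 does not depend on $\eta$.

Suppose that $P^{(n-1)}$ has amplitude $\alpha_*+K_0\sum_{1\le i<n}\sqrt{\epsilon_i}$ and that $|P^{(n-1)}D-\mathbf 1|_T<\epsilon_n/K_1$. Pick $N\in\mathcal X_0$ with

$$\|N\|<\epsilon_n/K_1,\qquad TN=T(P^{(n-1)}D-\mathbf 1).$$

Put $F=P^{(n-1)}D$ and $E=-NF^{-1}$. Then $E\in\mathcal X_0$, $\|E\|\le\epsilon_n$, and $|(\mathbf 1+E)F-\mathbf 1|_T=0$. Lemma 4 supplies $R$ with amplitude $K_0\sqrt{\epsilon_n}$ such that $P^{(n)}=RP^{(n-1)}$ satisfies

$$|P^{(n)}D-\mathbf 1|_T<\epsilon_{n+1}/K_1.$$

This completes the induction.

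The amplitudes are summable, so the two logarithmic factors of $P^{(n)}_a$ converge, in $C(\mathcal L;\mathcal F)$ and $C(\mathcal L;\mathcal G)$ respectively. Call the limits $w_a$ and $z_a$. Then $P_a=\exp(w_a+z_a)$ defines a factorized $P$, and continuity of $T$ gives $T(PD)=T\mathbf 1$. Finally set

$$W_a=|\bar b_a|\,e^{w_a},\qquad C_a=\operatorname{sign}(b_a)\,e^{z_a}.$$

These have the required signs and regularity. We have $C_aW_am_a=P_a\bar b_am_a=P_aD_a\delta_a$, which proves (8). At $v=\bar u$ we get $C_aW_a=\bar P\,\bar b_a$. So $\lambda=\bar P$, which is positive and equals one at $u_0$. ∎

### Proof of Theorem 1

Take $W$ and $C$ from Proposition 1. Given $(\theta,\gamma_1,\gamma_2)$, choose $u$ with $\bar u=(\theta,\gamma_1)$, and put $\pi=\gamma_2W(u)/\langle\gamma_2W(u)\rangle\in\Gamma_2$. A law with this index and design density has the given parameters. This proves (i).

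Conditioning on $(A,L)$ and substituting $\pi=c(p)\gamma_2(p)W(u)$ gives

$$\mathbb E_p\,\phi(X;\theta',\gamma_1',\gamma_2')=c(p)\Big\langle\frac{\gamma_2(p)}{\gamma_2'}\,C(v)W(u)m(u,v)\Big\rangle.$$

Together with (8), this is (4). The last term of (4) vanishes if $\gamma_2'=\gamma_2(p)$. It also vanishes if $v=\bar u$, since then $m(u,v)=0$. This gives both unbiasedness conditions and the identification condition. The variance is finite because $C/\gamma_2$ is bounded. Part (iii) is the last assertion of Proposition 1. ∎

### Proof of Corollary 1

Condition on the separate sample. Write $c=c(p)$, and let $Z_n(t)$ be $\Psi_n(t)$ minus its conditional mean. By Chebyshev's inequality, $Z_n(t)=O_P(n^{-1/2})$ at $t=t_0,t_1,\tilde\theta$. By (4) and (6),

$$\Psi_n(t)=c(\theta-t)+Z_n(t)+O\big\{\varepsilon_2\,(|t-\theta|+\|\hat\gamma_1-\gamma_1\|_2)\big\}.$$

Since $c\ge1/\sup W$, it follows that $\hat c-c=O_P(\varepsilon_2+n^{-1/2})$. Moreover,

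$$\hat c\,(\hat\theta-\theta)=(\tilde\theta-\theta)(\hat c-c)+Z_n(\tilde\theta)+O(\varepsilon_1\varepsilon_2).$$

This proves the rate.

On the compact set $\Gamma_1$, convergence in $L^2(\nu)$ implies uniform convergence. Under the additional conditions, $\phi(\cdot;\tilde\theta,\hat\gamma_1,\hat\gamma_2)$ therefore converges to $\phi_p$ in $L^2(p)$, in probability. Chebyshev's inequality gives $Z_n(\tilde\theta)=n^{-1}\sum_i\phi_p(X_i)+o_P(n^{-1/2})$. The other two terms on the right are $o_P(n^{-1/2})$, and $\hat c\to c$ in probability. ∎

### Proofs of Corollaries 2 and 3

The proofs of (i), (ii) and Corollary 1 do not use continuity in $l$. They need only (8), boundedness of $C$, $W$ and $1/W$, and continuity of $C$ in $v$ uniformly in $l$.

For Corollary 2, let $\Sigma=\langle\chi\chi^\top\rangle$. By Lyapunov's theorem, the range of a nonatomic finite-dimensional vector measure is convex. So some $Q\subset\mathcal L$ has $\langle1_Q\chi\chi^\top\rangle=\eta\Sigma$. In particular, $\nu(Q)=\eta$ and $\langle1_Q\chi\rangle=\eta\langle\chi\rangle$.

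Off $Q$, take $W$ and $C$ from Proposition 1 for the normalized restriction of $\nu$, and divide $C$ by $1-\eta$. Then multiply $W$ and divide $C$ by the same small positive constant. On $Q$, set

$$C=0,\qquad W(u)=\eta^{-1}\big\{1-\chi^\top\Sigma^{-1}\langle1_{\mathcal L\setminus Q}\,\chi W(u)\rangle\big\}.$$

If the constant is small enough, $W$ is bounded away from zero. Identity (8) holds, and $\lambda_{u_0}$ has the stated form. Also $\langle\chi W(u)\rangle=\langle\chi\rangle$ for every $u$, which is (7).

For Corollary 3, the integrals of $V$ over the cells of a sufficiently fine partition of $\mathcal L$ span $\mathbb R^k$. Choose cells $Q_1,\dots,Q_k$ such that the matrix $\Omega$ with rows $\int_{Q_j}V^\top d\nu$ is invertible. Let $W^{(j)}$ and $C^{(j)}$ come from Proposition 1 for the normalized restriction of $\nu$ to $Q_j$. Put $W=W^{(j)}$ on $Q_j$, $W=1$ elsewhere, and

$$C=\Omega^{-1}\big(\nu(Q_j)\,1_{Q_j}\,C^{(j)}\big)_{j=1}^k.$$

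For $v=(\theta',\gamma_1')$, we obtain $\langle C(v)W(u)m(u,v)\rangle=\theta(p)-\theta'$, as required. ∎

### Proof of Theorem 2

Write $\mu_a(l)=G\{\theta a+\omega(l)\}$, so that $\mu_1=h(\mu_0)$. Primes refer to a second law or a second value of $\omega$.

**(a)** Suppose a convex subset contains laws $p,p'$ with $\omega\ne\omega'$. These functions differ on a set of positive measure. On that set, the risks under $tp+(1-t)p'$ are

$$\mu_a^t=\frac{t\,\pi(a,l)\mu_a+(1-t)\,\pi'(a,l)\mu_a'}{t\,\pi(a,l)+(1-t)\,\pi'(a,l)}.$$

Both are nonconstant fractional-linear functions of $t$. For almost every $l$, the relation $\mu^t_1=h(\mu^t_0)$ holds at all rational $t\in[0,1]$, and hence at all $t\in[0,1]$. So $h$ is fractional-linear on an interval, a contradiction.

Under variation independence, any two laws with the same $\theta$ are joined by a chain that changes one $\gamma_j$ at a time. If all contour sets were convex, $\omega$ would not change along the chain. This is impossible, because $\Gamma_1$ has more than one element.

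**(b) and (c)** Suppose that such a $\phi$ exists, and fix a value of $\gamma_2$. The function $\phi(X;\theta,\omega',\gamma_2)$ has mean zero under every law with parameters $(\theta,\omega')$, whatever the design density. Its conditional mean given $(A,L)$ therefore vanishes under those laws. Since $Y$ is binary,

$$\phi(X;\theta,\omega',\gamma_2)=C_A(L;\omega')\{Y-\mu_A'(L)\}$$

for some function $C$.

For each $\omega$, variation independence provides a law $p_\omega$ with parameters $(\theta,\omega,\gamma_2)$. Let $\pi_\omega$ be its design density. Since $\phi_{p_{\omega'}}\neq0$, the vector $C(l;\omega')=(C_0,C_1)(l;\omega')$ is nonzero on a set of positive measure. Double robustness gives

$$\int\sum_a\pi_\omega(a,l)\,C_a(l;\omega')\{\mu_a(l)-\mu_a'(l)\}\,d\nu(l)=0.\tag{10}$$

We now reduce (10) to a single point $l$, for two working values $\omega'$ and $\omega''$.

In case (b), use constant functions. Reweighting the law of $L$ under $p_\omega$ leaves $(\theta,\omega,\gamma_2)$ unchanged, so the integrand in (10) vanishes almost everywhere. The sets $\{l:C(l;\omega')\ne0\}$, for $\omega'\in I$, form an uncountable family of sets of positive measure. Two of them, say for $\omega'\neq\omega''$, must overlap in positive measure. Choose $l$ in the overlap at which both integrands vanish for all rational $\omega\in I$.

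In case (c), let $n=|\mathcal L|$ and take a subset of $I$ with $N>n$ points. Consider the $N^n$ functions $\omega'$ with values in this subset. To each, assign a point $l$ with $C(l;\omega')\ne0$, together with the values of $\omega'$ away from $l$. There are only $nN^{n-1}<N^n$ such labels, so two functions $\omega'\neq\omega''$ share one. They differ only at $l$. Let $\omega$ agree with them away from $l$, and let $\omega(l)$ range over $I$. Then only the point $l$ contributes to (10).

In both cases we have found baseline risks $y'\ne y''$, nonzero vectors $C'$ and $C''$, and positive numbers $o(y)=\pi_\omega(1,l)/\pi_\omega(0,l)$ such that

$$C_0'\,(y-y')+o(y)\,C_1'\,\{h(y)-h(y')\}=0,$$

$$C_0''\,(y-y'')+o(y)\,C_1''\,\{h(y)-h(y'')\}=0$$

for all $y$ in a dense subset of $G(I)$. Since $h$ is injective, all four coefficients are nonzero. Eliminating $o(y)$ gives

$$\frac{h(y)-h(y')}{h(y)-h(y'')}=\text{const}\cdot\frac{y-y'}{y-y''}.$$

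By continuity, $h$ is fractional-linear on $G(I)$, a contradiction. ∎
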